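# Noise-shaped Online Conformal Prediction: Superpolynomially Accurate Coverage and Its Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction attains coverage on arbitrary sequences by correcting past errors, and these corrections move the prediction sets away from the oracle sets. Recent lower bounds show that a coverage error polynomially below $T^{-1/2}$ forces a polynomial loss of efficiency, even when the score distribution is known. We show that this conflict is caused by the sharp edge of the window over which coverage is averaged. We propose Conformal Noise Shaping (CNS), which filters the residuals of an estimated distribution function. On every bounded sequence, its smoothly tapered coverage error decays faster than every power of $T$. On i.i.d. scores, its conditional coverage error has the optimal order $T^{-1/2}$, up to logarithms. We also show that a single spectral integral governs the price of coverage for a general window. For a Gaussian window of width $w$ and a small tolerance $\delta$, the optimal mean squared conditional coverage error is asymptotically $\frac{4\sqrt2}{3\pi}\alpha(1-\alpha)\,w^{-1}\log^{3/2}\frac{1}{\delta\sqrt w}$, and we determine the optimal deterministic regret up to constants.

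## 1 Introduction

Decisions based on forecasts require a reliable statement of uncertainty. Conformal prediction (CP) provides one for exchangeable data, in the form of a set that contains the label with probability $1-\alpha$ (Vovk et al., 2005a).

Time series are rarely exchangeable. One line of work therefore adjusts the threshold after each observation, which controls the frequency of errors on every sequence (Gibbs & Candès, 2021; Angelopoulos et al., 2023; 2024). Another line estimates the conditional distribution of the scores, which gives tight sets when the estimate is good (Xu & Xie, 2023). Conformal Optimistic Prediction (COP) of Hu et al. (2026) joins the two by using an estimated cumulative distribution function (CDF) as a hint in the update. It raises a basic question: with a good CDF estimate, can one keep the oracle's sets and still have highly accurate coverage on every sequence?

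Recent results suggest that one cannot. Gui et al. (2026) and Liang et al. (2026) prove that a long-run coverage error of $T^{-a}$, with $a>1/2$, forces a conditional coverage error of order $T^{-(1-a)}$ on i.i.d. data. At the rate $1/T$, the sets do not converge to the oracle at all.

In this work, we show that the obstruction disappears once the average that defines coverage is tapered at its ends. Our contributions are as follows.

- **Accuracy and efficiency together.** We propose *Conformal Noise Shaping (CNS)*. Its tapered coverage error is $O(T^{-a})$ for every $a$ on every sequence, and its conditional coverage error is $\tilde O(T^{-1/2})$ on i.i.d. scores. Tapering the first and last 1% of the window suffices (Theorem 1, Corollary 1).
- **The price of a general window.** One integral of the window's Fourier transform gives both an upper and a lower bound on the cost of coverage (Theorem 2). The known trade-off exponents correspond to the flat window.
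- **Sharp results for local coverage.** For Gaussian windows, we find the exact leading constant of this cost, and the optimal worst-case regret up to constants (Theorem 3).
- **Real-time coverage without exchangeability.** Suppose arbitrary data arrive at Poisson times. At every large clock time, the set in force covers with probability $1-\alpha$ up to a superpolynomially small error (Corollary 3).

## 2 Background

### 2.1 Problem Setup

Fix $\alpha\in(0,1/2]$ and put $\sigma^2=\alpha(1-\alpha)$. At time $t$, a rule receives an estimated score CDF $\hat F_t$, with quantile function $\hat Q_t:(0,1)\to[0,B]$. It chooses $q_t\in\mathbb R$, outputs the set of labels with score at most $q_t$, and observes the true score $s_t\in[0,B]$. Write
$$\mathrm{err}_t=\mathbf 1\{s_t>q_t\},\qquad \xi_t=\mathrm{err}_t-\alpha,\qquad \ell_t(q)=(\mathbf 1\{s_t>q\}-\alpha)(s_t-q).$$
Errors and filter states are extended by zero to $t\le0$, and $\Delta y_t=y_t-y_{t-1}$. Constants $c,C>0$ depend only on $\alpha$ unless stated otherwise.

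**Validity.** A *window* is a probability mass function $\phi$ on $\mathbb Z$, and its coverage error is $\sum_t\phi_t\xi_t$. The usual long-run criterion takes $\phi$ uniform on $\{1,\dots,T\}$. A rule is *$(\phi,\delta)$-valid* if every translate of the window has error at most $\delta$, that is,
$$\sup_{\tau\in\mathbb Z}|(\phi*\xi)_\tau|\le\delta$$
for all scores, estimates and random seeds.

**Efficiency.** Suppose the data are random. Let $\mathcal F_{t-1}$ contain everything known when $q_t$ is chosen, and let $F_t$ be the conditional CDF of $s_t$. The conditional miscoverage is $p_t=1-F_t(q_t)$, and the oracle has $p_t=\alpha$.

The quantity $|p_t-\alpha|$ measures the distance to the oracle set. If the density is bounded above and below near the oracle threshold, then locally it is comparable to the error in the threshold, and its square is comparable to the excess quantile loss.

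We measure the error of the estimate by
$$\epsilon_t=\sup_{|a-\alpha|\le\alpha/2}\big|1-F_t(\hat Q_t(1-a))-a\big|.$$
This is at most $\|F_t-\hat F_t\|_\infty$ when $F_t$ is continuous. Estimates are *exact* if $\epsilon_t=0$ for all $t$. The price of validity is
$$V^*(\phi,\delta)=\inf_{(\phi,\delta)\text{-valid rules}}\ \ \sup_{\text{laws with exact estimates}}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E(p_t-\alpha)^2 .$$

### 2.2 Coverage and Efficiency for Sequential Data

Closest to us are Gui et al. (2026) and Liang et al. (2026). For flat windows $\{1,\dots,T\}$, they prove the trade-off above and attain it, by truncation and by a barrier respectively. Liu (2026) finds the cost in set size of a one-sided quota on errors. Srinivas (2025) proves trade-offs against the shortest interval in hindsight, which is a different benchmark.

Local coverage has been studied on intervals (Bhatnagar et al., 2023) and with exponential discounting (Zhang et al., 2024). All of these windows drop abruptly to zero after their last round.

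### 2.3 Noise Shaping

Sigma-delta quantizers use feedback to move rounding error to high frequencies, where a smooth average removes it. Daubechies & DeVore (2003) built stable schemes of every order, and Güntürk (2003) reached exponential accuracy. Our method borrows this idea. The difference is that a quantizer chooses its bits. Our bits $\mathrm{err}_t$ come from a possibly adversarial environment, and every attempt to influence them costs efficiency.

Logarithmic spectral integrals are the classical limits of linear prediction and feedback (Bode, 1945; Grenander & Szegő, 1958; Åström, 1970; Gerzon & Craven, 1989). We use the same factorization. To obtain a guarantee on every sequence, we add an exponential potential, as in balancing games (Spencer, 1977) and defensive forecasting (Vovk et al., 2005b). Smooth tapers are also known to accelerate quasiperiodic averages (Das & Yorke, 2018).

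## 3 Method and Theory

### 3.1 Conformal Noise Shaping

An estimated CDF lets us request any miscoverage level $\alpha_t$ and observe the *residual*
$$n_t=\mathrm{err}_t-\alpha_t .$$
This is the gap between the predicted and the observed gradient, the quantity that governs the regret bound of COP. We make it the feedback signal.

If $\alpha_t-\alpha$ is a linear filter of past residuals, then $\xi_t=n_t+(\alpha_t-\alpha)$ is a filtered copy of the residuals. We choose the filter so that $\xi$ is a high-order difference of a bounded sequence. Such a sequence is almost orthogonal to every smooth window.

Partition time into consecutive epochs $E_k$. Each has an integer order $r_k\ge1$, a rate $\gamma_k=1-\rho_k\in(0,1)$, and a tolerance $D_k\ge1$. Write $\rho(t)$ and $D(t)$ for the values in the epoch containing $t$.

> **Algorithm 1: Conformal Noise Shaping**
>
> Start with $\alpha_1=\alpha$ and $x_1=0$. For $t\ge1$:
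>
> 1. Set $\bar q_t=\hat Q_t(1-\alpha_t)$ and issue
> $$q_t=\bar q_t+B\,\mathrm{sign}(x_t)\,\big(|x_t|/D(t)-1\big)_+ .$$
> 2. Observe $\mathrm{err}_t$. Set $v_t=x_t+\mathrm{err}_t-\alpha_t$ and $x_{t+1}=\rho(t)v_t$.
> 3. For each epoch $k$ that has begun, set $y^{k,0}_t=v_t\mathbf 1\{t\in E_k\}$ and
> $$y^{k,i}_t=\rho_k\,y^{k,i}_{t-1}+\Delta y^{k,i-1}_t\qquad(1\le i\le r_k).$$
> These states are zero before $E_k$.
> 4. Set $\alpha_{t+1}=\alpha-\sum_k\gamma_k\sum_{i=0}^{r_k}y^{k,i}_t$.

The correction in step 1 acts only when the residuals accumulate. It plays the role of the saturating integrator of Angelopoulos et al. (2023). We use two tunings.

- **Fixed tuning.** There is one infinite epoch, with $36\gamma Dr^{3/2}\le\alpha$.
- **Anytime tuning with exponent $b\in(0,1]$.** For a large $k_0=k_0(\alpha,b)$, take $E_{k_0}=[1,2^{k_0}]$ and $E_k=(2^{k-1},2^k]$ for $k>k_0$, with
$$r_k=k,\qquad \gamma_k=k^32^{-bk},\qquad D_k=2^{bk/2}.$$

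A round costs one quantile evaluation, plus $O(r)$ or $O(\log^2t)$ arithmetic operations respectively.

**Proposition 1.** *Under either tuning, for all scores and estimates, $|\alpha_t-\alpha|\le\alpha/2$ and $|v_t|\le3D(t)$. Moreover $\xi_t=\sum_k\Delta y_t^{k,r_k}$, and for every window $\phi$ and every epoch $k$,*
$$\Big|\sum_t\phi_t\,\Delta y_t^{k,r_k}\Big|\le 3D_k\,\gamma_k^{-r_k}\,\|\Delta^{r_k+1}\phi\|_1. \tag{1}$$

For a smooth window of width $w$, each additional stage multiplies this bound by roughly $1/(\gamma w)$. The perturbations that the stages make to $\alpha_t$ only add up.

### 3.2 Regret and Coverage Guarantees

The efficiency of CNS is controlled by two quantities:
$$S_T=\max_{t\le T}\Big|\sum_{s\le t}\xi_s\Big|,\qquad G_T=\sum_{t\le T}\Big(|\alpha_t-\alpha|+\frac1{D(t)}\Big).$$

**Proposition 2.** *Under either tuning, the following hold.*

*(i) On every sequence, and for all shifts $u_1,\dots,u_T$,*
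$$\sum_{t\le T}\big[\ell_t(q_t)-\ell_t(\bar q_t+u_t)\big]\le2BG_T+S_T\Big(|u_T|+\sum_{t<T}|u_{t+1}-u_t|\Big).$$

*(ii) Under every law,*
$$\sum_{t\le T}\mathbb E|p_t-\alpha|\le2\sum_{t\le T}\mathbb E\,\epsilon_t+\mathbb E\,G_T.$$

With the uninformative estimate $\hat Q_t\equiv B/2$, part (i) bounds ordinary static and dynamic regret. Part (ii) allows inaccurate estimates, and parallels the bound of Gui et al. (2026) for truncation.

**Theorem 1.** *Run CNS with the anytime tuning and fix $A\ge1$. For $T\ge T_0(\alpha,b,A)$ and $C=C(\alpha,b)$, the following hold.*

*(i) Let $\phi$ be a window with $\|\Delta^j\phi\|_1\le(Aj^2/T^b)^j$ for all $j\ge1$. On every sequence,*
$$\Big|\sum_t\phi_t\xi_t\Big|\le T^{-\frac12\log\log T}+T\sum_{t\notin[\sqrt T,\,T]}\phi_t .$$

*(ii) On every sequence, $S_T\le CT^{b/2}\log^{1/2}T$ and $G_T\le CT^{1-b/2}\log^{9/2}T$.*

*(iii) Under every law, $q_T=\bar q_T$ and $|p_T-\alpha|\le CT^{-b/2}\log^{9/2}T$, except with probability at most*
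$$T^{-2}+\mathbb P\Big(\max_{T/2\le t\le T}\epsilon_t>T^{-b/2}\log^2T\Big).$$

Call a nonzero function $\psi:\mathbb R\to[0,\infty)$ a *taper* if it vanishes outside $[0,1]$ and $\|\psi^{(j)}\|_\infty\le(Aj^2)^j$ for some $A$ and all $j\ge1$. The standard bump $\exp(-1/(x(1-x)))$ is a taper. Convolving a narrow copy of it with an indicator gives a taper that is constant on $[0.01,0.99]$.

**Corollary 1.** *Take $b=1$ and let $\hat F_t$ be the empirical CDF of the past scores. For every taper $\psi$ and every $a>0$, uniformly over score sequences,*
$$\left|\frac{\sum_{t\le T}\psi(t/T)\,\mathrm{err}_t}{\sum_{t\le T}\psi(t/T)}-\alpha\right|=O(T^{-a}).$$
*If the scores are i.i.d. with a continuous CDF, then $\sqrt{\mathbb E(p_T-\alpha)^2}=O(T^{-1/2}\log^{9/2}T)$.*

The algorithm knows none of $\psi$, $a$ and $T$. Its untapered coverage error is $O(\sqrt{\log T/T})$. It therefore also lies, up to logarithms, on the optimal frontier of Liang et al. (2026).

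### 3.3 The Price of a Window

We now ask how much efficiency any method must give up. Let $\hat\phi(\omega)=\sum_k\phi_k\mathrm e^{ik\omega}$, and define
$$J(\lambda)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{|\hat\phi(\omega)|^2}{\lambda^2}\Big)\,d\omega .$$

**Theorem 2.** *Let $\phi$ be any window with $\mu=1+\sum_k|k|\phi_k<\infty$. Let $\lambda\in(0,1]$, $J=J(\lambda)$ and $\kappa=\log(14\mu/\lambda)$.*

*(i) Every $(\phi,\delta)$-valid rule satisfies, under every law,*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E(p_t-\alpha)^2\ \ge\ (1-\mathrm e^{-J})(\sigma^2-\delta)-\frac{\delta^2}{\lambda^2}.$$

*(ii) If $J\kappa\le c$, there is a deterministic $(\phi,\,C\lambda\sqrt{J\kappa})$-valid rule which, given exact estimates, satisfies*
$$\sup_t\ \mathbb E(p_t-\alpha)^2\le\big(1+C\sqrt{J\kappa}\big)\,\sigma^2J .$$

Thus the price of the tolerance $\lambda\sqrt J$ is $\sigma^2J$. The leading constants agree, and the two tolerances differ only by a factor of about $\sqrt\kappa$. The lower bound also applies to randomized rules that know the law.

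## 4 Examples

The results of this paper are theoretical. In place of experiments, we work out three families of windows.

### 4.1 Flat and Spline Windows

**Corollary 2.** *Fix an integer $j\ge1$ and $a\in(1/2,j)$. Let $\phi$ be the $j$-fold convolution of the uniform law on $\{1,\dots,w\}$. As $w\to\infty$,*
$$\sqrt{V^*(\phi,w^{-a})}=w^{-\frac{j-a}{2j-1}+o(1)}.$$

For $j=1$ the decay exponent is $1-a$, which is the sliding-window form of the known trade-off. A triangular window already allows tolerance $1/w$ with conditional error about $w^{-1/3}$. For any fixed $a$, the decay exponent tends to $1/2$ as $j$ grows.

### 4.2 Gaussian Windows

Let $\mathrm{Reg}_T$ be the quantile-loss regret against the best fixed threshold.

**Theorem 3.** *Let $\phi_t\propto\mathrm e^{-t^2/(2w^2)}$ and $\exp(-w^{1/3})\le\delta\le1/w$. Put $\Lambda=\log\frac1{\delta\sqrt w}$. The following hold as $w\to\infty$, uniformly in $\delta$.*

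*(i) The price of validity is*
$$V^*(\phi,\delta)=(1+o(1))\,\frac{4\sqrt2}{3\pi}\,\alpha(1-\alpha)\,\frac{\Lambda^{3/2}}{w}.$$

*(ii) Every $(\phi,\delta)$-valid rule satisfies, under every law,*
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E|p_t-\alpha|\ge c\,\frac{\Lambda^{3/4}}{\sqrt w}.$$
*If the rule is deterministic, then also*
$$\liminf_{T\to\infty}\frac1T\sup_{s_1,\dots,s_T}\mathrm{Reg}_T\ge cB\,\frac{\Lambda^{3/4}}{\sqrt w}.$$

*(iii) CNS with a fixed tuning is valid with tolerance $\delta$ for all Gaussian windows of width at least $w$ simultaneously. It attains both bounds in (ii) up to constants: the first with exact estimates, and the second with $\hat Q_t\equiv B/2$.*

For example, lowering the tolerance from $w^{-1}$ to $w^{-100}$ changes each of these costs by only a constant factor.

### 4.3 Poisson Arrivals

**Corollary 3.** *Suppose observations arrive according to a Poisson process that is independent of the scores and estimates, which are otherwise arbitrary. Fix a clock time, and let $N$ be the number of arrivals so far, with mean $\nu$. For CNS with $b=1/2$ and every $a>0$,*
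$$\big|\mathbb P(s_{N+1}\le q_{N+1})-(1-\alpha)\big|=O(\nu^{-a}),$$
*uniformly over the data.*

The rule uses neither the clock nor the arrival rate. With $\hat Q_t\equiv B/2$, its regret is $\tilde O(BT^{3/4})$. The guarantee is therefore not obtained by randomizing between full and empty sets.

## 5 Conclusions

We introduced CNS, which turns an estimated CDF into near-oracle prediction sets whose tapered coverage is superpolynomially accurate on every sequence. We also identified the spectral integral that determines the price of a window. The polynomial conflict between coverage and efficiency comes from windows with sharp edges. For Gaussian windows, additional accuracy costs only a power of its logarithm.

## A Some Discussions

### A.1 Tapering Alone Is Not Enough

Consider the standard update $q_{t+1}=q_t+\eta\xi_t$, and let the scores jump from $0$ to $B$. The threshold stays within $\eta$ of $0$, climbs during about $B/\eta$ consecutive errors, and then stays within $\eta$ of $B$.

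Take a Gaussian window centered at the jump, with $1\ll B/\eta\le w$. The climb contributes an error of order $B/(\eta w)$. The other rounds contribute $O(1/w)$, by summation by parts. The total has the same order as for a flat window, so the gain requires the filter as well as the taper.

### A.2 Scope of the Guarantees

The lower bounds for flat windows remain true. Our adversarial guarantee is still an average over time, and it gives little weight to the last rounds of the window. We have not optimized the constants or the power of the logarithm in Theorem 1, and the $k_0$ given by our proof is large. The regret lower bound in Theorem 3 is claimed only for deterministic rules.

## B Proofs

We identify a filter with its power series in the lag operator $z$, so that $\Delta=1-z$.

### B.1 Proof of Proposition 1

**Lemma 1.** *Let $H=(1-z)/(1-\rho z)$ with $\rho=1-\gamma$, and let $r\ge1$ satisfy $r\gamma\le1/2$. For $0\le i\le r$, we have $|H^i|\le\sqrt2$ on the unit circle. The coefficients $h_j$ of $H^i$ satisfy $\sum_{j\ge m}|h_j|\le3\sqrt r\,\rho^{m/2}$ for all $m\ge0$.*

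*Proof.* On the circle $|z|=\rho^{-1/2}$ we have $|1-\rho z|^2=\rho|1-z|^2$. Hence $|H^i|^2=\rho^{-i}\le1+2i\gamma\le2$ there, and the maximum principle gives the first claim.

Since $h_0=1$, Parseval's identity on that circle gives $\sum_{j\ge1}h_j^2\rho^{-j}\le2i\gamma$. For $m\ge1$, Cauchy–Schwarz then gives
$$\sum_{j\ge m}|h_j|\le\sqrt{2i\gamma}\,\sqrt{\rho^m/\gamma}=\sqrt{2i}\,\rho^{m/2}.$$
For $m=0$, use $1+\sqrt{2r}\le3\sqrt r$. ∎

The fixed tuning satisfies $r\gamma\le1/2$. For the anytime tuning, take $k_0$ so large that $k\gamma_k\le1/2$ and $\gamma_k$ is decreasing for $k\ge k_0$.

**Boundedness.** We use induction on $t$. Suppose $|\alpha_t-\alpha|\le\alpha/2$ and $|v_s|\le3D(s)$ for $s<t$. Then $|n_t|\le1$ and $|x_t|\le3D(t)$. There are three cases.

- If $|x_t|\le2D(t)$, then $|v_t|\le3D(t)$.
- If $x_t>2D(t)$, then $q_t>B$. So $\mathrm{err}_t=0$ and $0\le v_t\le x_t$.
- If $x_t<-2D(t)$, then $q_t<0$. So $\mathrm{err}_t=1$ and $x_t\le v_t\le0$.

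Since $y^{k,i}=H_k^iy^{k,0}$, Lemma 1 gives
$$|y_t^{k,i}|\le Z_k\,\rho_k^{\operatorname{dist}(t,E_k)/2},\qquad Z_k=9D_k\sqrt{r_k}. \tag{2}$$
Under the fixed tuning, it follows that $|\alpha_{t+1}-\alpha|\le18\gamma Dr^{3/2}\le\alpha/2$.

Under the anytime tuning, let $t\in E_K$. For $k\le K-2$, the distance in (2) is at least $2^{K-2}$, and $\gamma_k\ge\gamma_K\ge K^32^{-K}$. The decay factor is therefore at most $\mathrm e^{-K^3/8}$. Also $(r_k+1)\gamma_kZ_k\le18k^{9/2}2^{-bk/2}$. Summing over $k\le K$ gives, with an absolute constant $C_0$,
$$|\alpha_{t+1}-\alpha|\le C_0K^{9/2}2^{-bK/2},\qquad \sum_k|y_t^{k,r_k}|\le C_0Z_K. \tag{3}$$
The first bound is at most $\alpha/2$ when $k_0$ is large. This closes the induction.

**The identity.** Steps 2 and 3 give
$$n_t=\sum_k\big(\Delta y^{k,0}_t+\gamma_ky^{k,0}_{t-1}\big),\qquad \Delta y_t^{k,i}=\Delta y_t^{k,i-1}-\gamma_ky_{t-1}^{k,i}.$$
Combining these with step 4 and telescoping in $i$,
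$$\xi_t=n_t+\alpha_t-\alpha=\sum_k\Big(\Delta y_t^{k,0}-\gamma_k\sum_{i=1}^{r_k}y_{t-1}^{k,i}\Big)=\sum_k\Delta y_t^{k,r_k}.$$
Finally, $\Delta y^{k,r_k}=\Delta^{r_k+1}(1-\rho_kz)^{-r_k}y^{k,0}$, and the sequence $(1-\rho_kz)^{-r_k}y^{k,0}$ is bounded by $3D_k\gamma_k^{-r_k}$. Summing by parts $r_k+1$ times proves (1). ∎

### B.2 Proof of Proposition 2

Let $\Phi_D$ be either of the potentials
$$\frac{(|x|-D)_+^2}{2D}\qquad\text{or}\qquad\int_0^{|x|}\min(u/D,1)\,du .$$
Each is nonnegative, vanishes at $0$, is nondecreasing in $|x|$ and nonincreasing in $D$, and has a $(1/D)$-Lipschitz derivative. Therefore
$$\Phi_{D(t+1)}(x_{t+1})\le\Phi_{D(t)}(x_t+n_t)\le\Phi_{D(t)}(x_t)+\Phi'_{D(t)}(x_t)\,n_t+\frac1{2D(t)}.$$
Summing over $t$ gives
$$-\sum_{t\le T}\Phi'_{D(t)}(x_t)\,n_t\le\sum_{t\le T}\frac1{2D(t)}. \tag{4}$$

(i) For the first potential, $\theta_t:=q_t-\bar q_t=B\Phi'_{D(t)}(x_t)$, and $|\theta_t|\le2B$. Since $-\xi_t$ is a subgradient of $\ell_t$ at $q_t$,
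$$\ell_t(q_t)-\ell_t(\bar q_t+u_t)\le-n_t\theta_t-(\alpha_t-\alpha)\theta_t+\xi_tu_t .$$
Sum over $t$. Use (4) on the first term and summation by parts on the last.

(ii) Write $p_t-\alpha_t=d_t-f_t$, where $f_t=F_t(q_t)-F_t(\bar q_t)$ and $|d_t|\le\epsilon_t$. We have $f_t=0$ when $|x_t|\le D(t)$, and $f_tx_t\ge0$ always. For the second potential, it follows that $\Phi'_{D(t)}(x_t)f_t=|f_t|$.

Since $\mathbb E[n_t\mid\mathcal F_{t-1}]=d_t-f_t$, taking expectations in (4) gives
$$\sum_{t\le T}\mathbb E|f_t|\le\sum_{t\le T}\Big(\mathbb E\,\epsilon_t+\frac1{2D(t)}\Big).$$
Conclude with $|p_t-\alpha|\le|\alpha_t-\alpha|+\epsilon_t+|f_t|$. ∎

### B.3 Proof of Theorem 1

Let $T\in E_K$. Part (ii) follows from (3) and the identity $\sum_{s\le t}\xi_s=\sum_ky_t^{k,r_k}$.

**Part (i).** Choose $k_1$ with $2^{k_1}<\sqrt T\le2^{k_1+1}$. For $k_1\le k\le K$ we have $T^b\gamma_k\ge k^3/2$ and $3D_k\gamma_k\le1$. By (1),
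$$\Big|\sum_t\phi_t\Delta y_t^{k,r_k}\Big|\le3D_k\gamma_k\Big(\frac{A(k+1)^2}{T^b\gamma_k}\Big)^{k+1}\le\Big(\frac{8A}{k}\Big)^{k+1}.$$
Here $k+1\ge\frac12\log_2T\ge0.72\log T$. For large $T$, these terms sum to at most $\frac12T^{-\frac12\log\log T}$.

It remains to treat $R_t=\xi_t-\sum_{k=k_1}^K\Delta y_t^{k,r_k}$. For $t\in[\sqrt T,T]$, only the epochs $k<k_1$ contribute to $R_t$. They lie at distance at least $2^{k_1-1}$ from $t-1$. By (2),
$$|R_t|\le2KZ_K\mathrm e^{-k_1^3/4}\le\tfrac12T^{-\frac12\log\log T}.$$
For all other $t$, $|R_t|\le1+2KZ_K\le T$. This proves (i).

**Part (iii).** Work on the event that $\epsilon_t\le T^{-b/2}\log^2T$ for all $t\in[T/2,T]$. For large $T$, this bound is at most $\gamma_KD_K/4$.

Suppose $x_T>D_K$. Let $\tau\ge\lceil T/2\rceil$ be the least index such that $x_t>0$ on $[\tau,T]$. With $\pi_t=\prod_{j=t}^{T-1}\rho(j)\le\rho_K^{T-t}$, we have
$$x_T=\pi_\tau x_\tau+\sum_{t=\tau}^{T-1}\pi_tn_t .$$
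The first term is at most $1$. Indeed, either $x_{\tau-1}\le0$, so that $x_\tau\le1$, or $\tau=\lceil T/2\rceil$, so that $\pi_\tau x_\tau\le3D_K\mathrm e^{-\gamma_K(T/2-1)}\le1$.

On $[\tau,T]$ we have $q_t\ge\bar q_t$, and hence $n_t\le(\mathrm{err}_t-p_t)+\epsilon_t$. Since $\sum_t\pi_t\le1/\gamma_K$ and $D_K\ge4$, it follows that
$$\sum_{t=\tau}^{T-1}\pi_t(\mathrm{err}_t-p_t)\ge D_K/2 .$$
For each fixed $\tau$, the Azuma–Hoeffding inequality bounds the probability of this by $\exp(-\gamma_KD_K^2/2)=\mathrm e^{-K^3/2}$.

The case $x_T<-D_K$ is symmetric. A union bound gives total probability at most $2T\mathrm e^{-K^3/2}\le T^{-2}$. When $|x_T|\le D_K$, we have $q_T=\bar q_T$ and $|p_T-\alpha|\le\epsilon_T+|\alpha_T-\alpha|$. Now apply (3). ∎

### B.4 Proof of Theorem 2

Let $U=\log(1+|\hat\phi|^2/\lambda^2)$. This function is even and continuously differentiable, with $|U'|\le|\hat\phi'|/\lambda\le\mu/\lambda$. Its Fourier coefficients $U_k$ are therefore real and absolutely summable, and $U_0=J$.

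Put $\Gamma(z)=\sum_{k\ge1}U_kz^k$, $a=\mathrm e^{\Gamma}$ and $h=\mathrm e^{-\Gamma}$. The filters $a$ and $h$ are real, causal and summable, with $a_0=h_0=1$. On the unit circle,
$$|a|^2=\mathrm e^{U-J},\qquad|h|^2=\mathrm e^{J-U}.$$

**Part (i).** Let $\xi^T=\xi\mathbf 1_{[1,T]}$. Parseval's identity gives
$$\|\xi^T\|_2^2+\lambda^{-2}\|\phi*\xi^T\|_2^2=\mathrm e^J\|a*\xi^T\|_2^2. \tag{5}$$
Define $V_T=\frac1T\sum_{t\le T}\mathbb E(p_t-\alpha)^2$ and $A_T=\frac1T\sum_{t\le T}\mathbb E\xi_t^2$.

For $1\le t\le T$, the variable $(a*\xi^T)_t$ equals $\xi_t$ plus an $\mathcal F_{t-1}$-measurable term. Its second moment is thus at least
$$\mathbb E\operatorname{Var}(\xi_t\mid\mathcal F_{t-1})=\mathbb E\xi_t^2-\mathbb E(p_t-\alpha)^2 .$$

A shift by $k$ moves at most $2|k|$ indices across the ends of $[1,T]$. Hence $\phi*\xi^T$ is within $2\mu$ of $(\phi*\xi)\mathbf 1_{[1,T]}$ in $\ell^1$. Validity now gives
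$$\|\phi*\xi^T\|_2\le\delta\sqrt T+2\mu,\qquad\Big|\sum_{t\le T}\xi_t\Big|=\Big|\sum_\tau(\phi*\xi^T)_\tau\Big|\le\delta T+2\mu .$$
Since $\xi_t^2=\sigma^2+(1-2\alpha)\xi_t$, we get $A_T\ge\sigma^2-\delta-o(1)$. Taking expectations in (5) gives
$$A_T+\delta^2/\lambda^2+o(1)\ge\mathrm e^J(A_T-V_T),$$
and rearranging proves (i).

**Part (ii).** We may assume $J\le1$. Let $g=h-1$ and $f=\phi*h$. The rule uses the levels
$$\alpha_t=\alpha+(g*n)_t,\qquad n_t=\mathrm{err}_t-\alpha_t .$$
These are well defined because $g_0=0$. They give $\xi=h*n$ and $\phi*\xi=f*n$.

*Step 1: size of the filters.* Parseval's identity and the inequality $x/(1+x)\le\log(1+x)$ give
$$\|g\|_2^2\le\mathrm e^J-1\le3J,\qquad\|f\|_2^2\le\mathrm e^J\lambda^2J\le3\lambda^2J .$$
On the circle, $|h|\le2$, $|\hat\phi'|\le\mu$ and $h'=-\Gamma'h$, where primes denote derivatives in $\omega$. Hence $\sum k^2g_k^2$ and $\sum k^2f_k^2$ are both at most $(4\mu/\lambda)^2$. Also $|\hat\phi|\ge1/2$ for $|\omega|\le1/(2\mu)$, so $J\ge1/(30\mu)$.

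Set $m=\lceil(14\mu/\lambda)^4\rceil$. By Cauchy–Schwarz, the coefficients of either filter with $|k|>m$ have $\ell^1$ norm at most $\sqrt{2/m}\cdot4\mu/\lambda\le\lambda J$. Let $\bar g$ and $\bar f$ be the truncations to $|k|\le m$.

*Step 2: the rule.* Divide time into blocks of length $m$. For a given block, consider the vectors indexed by $s$ in the block,
$$\pm\frac{\bar g_{\tau-s}}{\sqrt{3J}},\qquad\pm\frac{\bar f_{\tau-s}}{\lambda\sqrt{3J}},$$
where $\tau$ ranges over the $3m$ integers within distance $m$ of the block. This gives $12m$ vectors $u$, each of Euclidean norm at most $1$. With $\beta^2=8\log(12m/J^2)$, define
$$W_t=\frac1{12m}\sum_u\exp\Big(\sum_{s\le t}\big(\beta u_sn_s-\beta^2u_s^2/8\big)\Big).$$
The inner sum runs over the current block, so $W$ restarts from $1$ in each block.

Let $W_t^0$ and $W_t^1$ be the values of $W_t$ when $\mathrm{err}_t=0$ and $\mathrm{err}_t=1$. If $\alpha_t\in[0,1]$, Hoeffding's lemma gives
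$$(1-\alpha_t)W_t^0+\alpha_tW_t^1\le W_{t-1}. \tag{6}$$
If both values are at most $J^{-2}$, the rule plays $q_t=\hat Q_t(1-\alpha_t)$. Otherwise it *forces* the outcome with the smaller value, by playing $q_t=B$ or $q_t=-1$.

*Step 3: validity.* Suppose $|\alpha_s-\alpha|\le\alpha/2$ for all $s\le t$. By (6), $W_s\le J^{-2}$ for all $s\le t$. Thus every vector $u$ of every block so far satisfies
$$\sum_{s\le t}u_sn_s\le\frac{\log(12m/J^2)}\beta+\frac\beta8\le C\sqrt\kappa .$$
The sum $(\bar g*n)_{t+1}$ involves only times $s\le t$, in at most two blocks. Therefore
$$|\alpha_{t+1}-\alpha|\le C\sqrt{J\kappa}+\lambda J\le C'\sqrt{J\kappa}\le\alpha/2$$
when $c$ is small. By induction, these bounds hold at all times.

Each $(\bar f*n)_\tau$ involves at most three blocks. Hence $|(\phi*\xi)_\tau|\le C\lambda\sqrt{J\kappa}+\lambda J$, which gives the stated validity.

*Step 4: cost.* Suppose the estimates are exact. Unforced rounds have $p_t=\alpha_t$, and forced rounds do not increase $W$. By (6), $W$ is a supermartingale within each block.

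A forced round requires $W_{t-1}\ge\alpha J^{-2}/2$, again by (6). By Ville's inequality, a given block contains a forced round with probability at most $2J^2/\alpha$.

Let $\tilde n_s$ equal $n_s$ in unforced rounds and $0$ in forced rounds. These are martingale differences with conditional variance at most $\alpha_s(1-\alpha_s)\le\sigma^2+C\sqrt{J\kappa}$. If neither the block of $t$ nor the preceding block has a forced round, then $|p_t-\alpha|\le|(\bar g*\tilde n)_t|+J$. Consequently,
$$\mathbb E(p_t-\alpha)^2\le\Big(\sqrt{(\mathrm e^J-1)(\sigma^2+C\sqrt{J\kappa})}+J\Big)^2+\frac{4J^2}{\alpha}\le\big(1+C'\sqrt{J\kappa}\big)\sigma^2J.\qquad∎$$

### B.5 Proof of Theorem 3

In the stated range, $\frac12\log(1/\delta)\le\Lambda\le\log(1/\delta)$.

**Part (i).** Poisson summation shows that $\hat\phi(\omega)$ is within a factor $3$ of $\mathrm e^{-w^2\omega^2/2}$ on $[-\pi,\pi]$. Let $A=\log(1/\lambda)\in[1,w]$.

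For $|\omega|\le\sqrt{2A}/w$, the integrand of $J$ equals $2A-w^2\omega^2+O(1)$. Elsewhere it is at most $9\mathrm e^{2A-w^2\omega^2}$. Integrating,
$$J(\lambda)=\big(1+O(1/A)\big)\,\frac{4\sqrt2}{3\pi}\,\frac{A^{3/2}}w .$$

For the lower bound, apply Theorem 2(i) with $\lambda=\delta\sqrt w$. Then $A=\Lambda$, $J\to0$, and $\delta^2/\lambda^2=1/w=o(J)$.

For the upper bound, apply Theorem 2(ii) with $\lambda=\delta\sqrt w/\Lambda^2$. Then $A=(1+o(1))\Lambda$, $\kappa=O(\Lambda)$ and $J\kappa\to0$. The tolerance achieved is $O(\delta\Lambda^{-3/4})$, which is at most $\delta$ for large $w$.

**Part (ii).** We combine translates of $\phi$ into a weight whose right tail is much shorter than $w$. Put
$$N=\Big\lfloor\frac{\log(1/\delta)}{110}\Big\rfloor,\qquad d=\Big\lceil\frac w{\sqrt N}\Big\rceil,\qquad M=\frac{w^2}{dN^2}.$$
For large $w$ we have $N\ge2$, $\frac12wN^{-3/2}\le M\le wN^{-3/2}$ and $M\ge\sqrt w/2$. With $\mathsf T_N$ the Chebyshev polynomial, define
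$$P(x)=\Big(\frac{1-\mathsf T_N(x)}{N^2(1-x)}\Big)^2,\qquad\chi_t=\mathrm e^{-t^2/(2w^2)}\,P\big(\mathrm e^{-dt/w^2}\big).$$

*Step 1: validity transfers to $\chi$.* The absolute values of the coefficients of $\mathsf T_N$ sum to at most $3^N$. The $N$ coefficients of $(1-\mathsf T_N)/(1-x)$ are partial sums of those of $1-\mathsf T_N$. So the absolute values of the coefficients of $P$ sum to at most $9^N$.

For $0\le j\le2N$,
$$\mathrm e^{-t^2/(2w^2)}\,\mathrm e^{-jdt/w^2}=\mathrm e^{j^2d^2/(2w^2)}\,\mathrm e^{-(t+jd)^2/(2w^2)},$$
and $j^2d^2/(2w^2)\le8N$. The normalizing constant of $\phi$ is at most $4w$. Therefore, for every $\tau$,
$$\Big|\sum_{t\in\mathbb Z}\chi_t\,\xi_{\tau+t}\Big|\le4w\,\mathrm e^{11N}\delta\le4w\,\delta^{0.9}\le4w^{0.1}. \tag{7}$$

*Step 2: the right tail of $\chi$.* Let $t\ge1$ and $x=\mathrm e^{-dt/w^2}$. Recall that $\mathsf T_N'(1)=N^2$, and that $|\mathsf T_N'|\le N^2$ and $|\mathsf T_N''|\le N^4/3$ on $[-1,1]$. In particular, $0\le\chi_t\le1$.

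For $t\le M$ we have $1-x\le N^{-2}$. Taylor's theorem gives $P(x)\ge(5/6)^2$, so $\chi_t\ge1/3$.

The inequality $1/(1-\mathrm e^{-u})\le1+1/u$ gives $P(x)\le8N^{-4}+8M^2/t^2$. Hence
$$\sum_{t\ge1}\chi_t\le\sum_{t\ge1}\min\big(1,\,8M^2/t^2\big)+16wN^{-4}\le CM .$$

*Step 3: comparison with the oracle.* We couple the errors with those of an oracle, as in Gui et al. (2026) and Liu (2026). Using fresh randomness, define $\mathrm{err}'_t$ from $\mathrm{err}_t$ as follows.

- If $p_t>\alpha$, change a $1$ to $0$ with probability $1-\alpha/p_t$.
- If $p_t<\alpha$, change a $0$ to $1$ with probability $(\alpha-p_t)/(1-p_t)$.

Given the past, $\mathrm{err}'_t$ is Bernoulli$(\alpha)$. Moreover, $\mathbb P(\mathrm{err}'_t\ne\mathrm{err}_t)=\mathbb E|p_t-\alpha|$.

Fix $\tau\ge0$, and set
$$X=\sum_{t\ge1}\chi_t(\mathrm{err}'_{\tau+t}-\alpha),\qquad Y=-\sum_{t\le0}\chi_t\,\xi_{\tau+t}.$$
These are independent. The variable $X$ is centered, with variance $\varsigma^2\ge cM\ge1$ and fourth moment at most $4\varsigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\varsigma/2$. Since $\mathbb E|X-y|\ge\frac12\mathbb E|X|$ for every constant $y$, (7) yields
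$$c\sqrt M\le\mathbb E|X-Y|\le4w^{0.1}+\sum_{t\ge1}\chi_t\,\mathbb E|p_{\tau+t}-\alpha| .$$
Note that $w^{0.1}=o(\sqrt M)$. Averaging over $0\le\tau<T$ and using Step 2 gives
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E|p_t-\alpha|\ge\frac c{\sqrt M}\ge c'\,\frac{\Lambda^{3/4}}{\sqrt w}.$$

*Step 4: regret.* Fix any sequence of estimates. Against a deterministic rule, generate the scores as follows.

- If $q_t\in[0,B)$, take $s_t=B$ with probability $\alpha$ and $s_t=0$ otherwise. Then $p_t=\alpha$, and all thresholds in $[0,B]$ have the same expected loss.
- If $q_t<0$, take $s_t=B$.
- If $q_t\ge B$, take $s_t=0$.

In each case,
$$\mathbb E\big[\ell_t(q_t)-\ell_t(B/2)\mid\mathcal F_{t-1}\big]\ge\tfrac B2\,|p_t-\alpha| .$$
Step 3 now bounds the expected regret from below, and hence the worst-case regret.

**Part (iii).** For a smooth function $\varphi$ with integrable derivatives and $j\ge1$, writing each difference as an integral gives
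$$\sum_t|\Delta^j\varphi(t)|\le\|\varphi^{(j)}\|_{L^1}. \tag{8}$$
For the normal density of width $w'\ge w$, the $L^2$ norm of the Hermite polynomials bounds the right side by $\sqrt{j!}\,w^{-j}\le(\sqrt j/w)^j$. The integer samples of this density sum to at least $1$, by Poisson summation. So the same bound holds for the window.

Take
$$r=\lceil\log(1/\delta)\rceil,\qquad\gamma=\frac{3\sqrt{r+1}}{w},\qquad D=(r\gamma)^{-1/2}.$$
Then $D\to\infty$ and $\gamma Dr^{3/2}=O(w^{-1/12})$, so this is a fixed tuning for large $w$. By (1), every translate has error at most $3D\gamma\,3^{-(r+1)}\le\delta$.

By Lemma 1 and causality, $\sum_{t\le T}(y_t^i)^2\le2(3D)^2T$ for each stage $i$. Cauchy–Schwarz then gives
$$G_T\le T\,(9r\gamma D+1/D)=10T\sqrt{r\gamma}\le CT\,\Lambda^{3/4}/\sqrt w .$$
Also $S_T\le9D\sqrt r$ for all $T$, by (2). Proposition 2 gives both upper bounds. ∎

### B.6 Proofs of the Corollaries

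**Corollary 1.** Take $\phi_t\propto\psi(t/T)$. By (8), it satisfies the hypothesis of Theorem 1(i) with $b=1$ and a constant depending on $\psi$.

All derivatives of $\psi$ vanish at $0$. So the mass of $\phi$ below $\sqrt T$ is $O(T^{-a})$ for every $a$, which proves the first claim.

For the second claim, the Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\|\hat F_t-F\|_\infty>x)\le2\mathrm e^{-2(t-1)x^2}$. The failure probability in Theorem 1(iii) is therefore $O(T^{-2})$. ∎

**Corollary 2.** Constants may depend on $j$. We have $|\hat\phi|=u^j$, where
$$u(\omega)=\frac{|\sin(w\omega/2)|}{w\,|\sin(\omega/2)|}.$$
Let $\zeta=\lambda^{1/j}\in[1/w,1]$. The bound $u\le\pi/(w|\omega|)$ gives $J\le C/(\zeta w)$.

For $|\omega|\le1/(\zeta w)$ we have $u\ge2\zeta|\sin(w\omega/2)|$. This sine exceeds $1/5$ in absolute value on at least half of that range. Hence $J(\lambda)\asymp1/(w\lambda^{1/j})$.

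Put $J_0=w^{-2(j-a)/(2j-1)}$ and $\lambda_0=(wJ_0)^{-j}$. Then $\lambda_0\sqrt{J_0}=w^{-a}$. For the two values of $L$ below, $J(L\lambda_0)\asymp L^{-1/j}J_0$.

- With $L$ a large constant, Theorem 2(i) gives $V^*\ge(cL^{-1/j}-L^{-2})J_0\ge c'J_0$.
- With $L=\log^{-2}w$, Theorem 2(ii) achieves tolerance $o(w^{-a})$ at cost $O(J_0\log^2w)$. ∎

**Corollary 3.** Condition on the scores and estimates. The miscoverage probability is then $\sum_t\phi_t\,\mathrm{err}_t$, where $\phi$ is the law of $N+1$.

A Poisson mass function $\pi$ with mean $\theta$ satisfies $\Delta\pi_k=\pi_k(1-k/\theta)$, so $\|\Delta\pi\|_1\le\theta^{-1/2}$. Write the law of $N$ as a convolution of $j$ Poisson laws with mean $\nu/j$. With $T=\lceil2\nu\rceil$ and $\nu\ge1$, this gives
$$\|\Delta^j\phi\|_1\le(j/\nu)^{j/2}\le\big(2j^2/\sqrt T\big)^j .$$
For large $\nu$, the mass of $\phi$ outside $[\sqrt T,T]$ is at most $\mathrm e^{-c\nu}$, by Chernoff's bound. Apply Theorem 1(i) with $b=1/2$. ∎
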